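\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{model}{Model}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MDD}{\mathrm{MDD}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Is Permuting $X$ Alone Valid for Testing\\ Conditional Mean Independence with Covariates?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LinMDD test of Jin, Yan and Matteson (2018) examines $\E(Y|X,Z)=\E(Y|Z)$ through a distance statistic of regression residuals, and is calibrated by permuting $X$ alone. We ask which statistics make this calibration valid when $X$ and $Z$ are dependent. With the Euclidean distance, the worst-case asymptotic size is one, even for independent normal errors. Among all fixed kernels, the valid ones are exactly those that are additive in $X$ and $Z$, and these miss interactions. Tuning to the marginal laws does not help: for continuous covariates, every omnibus statistic built from a strictly convex norm over-rejects at small levels by an unbounded factor, under arbitrarily weak dependence. A maximum escapes this obstruction. We construct a maximum of martingale difference divergences which, without studentization, is consistent, valid in finite samples when $X$ is independent of $(Y,Z)$, and asymptotically valid under arbitrary dependence and heteroskedasticity.
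\end{abstract}

\section{INTRODUCTION}

Whether a predictor adds anything to a set of known covariates is a basic question of regression. For $Y\in\R$, $X\in\R^p$ and $Z\in\R^r$, it is the problem of testing
\begin{equation}\label{h}
H_0:\ \E(Y|X,Z)=\E(Y|Z)\ \ a.s.
\end{equation}

Several tests of (\ref{h}) are based on distances. Shao and Zhang (2014) introduced the martingale difference divergence (MDD), and Park et al.\ (2015) gave a partial version with a permutation calibration. For linear $\E(Y|Z)$, Jin et al.\ (2018) proposed LinMDD, which computes the MDD of the least squares residuals given $(X,Z)$ and then permutes the sample of $X$. Su and Zheng (2017) studied the residual MDD in parametric models. Lee and Zhang (2026) treated sieve residuals and justified a wild bootstrap. They noted that the two permutation procedures lack a rigorous justification.

Permuting one regressor, or \emph{marginal permutation}, goes back to Draper and Stoneman (1966). It is valid in finite samples if $X$ is independent of $(Y,Z)$; however, it is well known that confounding can invalidate it (Berrett et al., 2020). DiCiccio and Romano (2017) restored the asymptotic validity of permutation tests for regression coefficients by studentizing. In the work closest to ours, Ai and Niu (2026) showed that marginal permutation is asymptotically valid for a broad class of studentized scalar scores. Fogarty (2021) used prepivoting for multivariate comparisons of groups. Moln\'ar and Madari (2026) computed the size of finite-dimensional quadratic tests when heteroskedastic residuals are permuted.

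These works repair or evaluate given statistics. Here we ask the converse question: \emph{for which geometries on the space of $(X,Z)$ is marginal permutation valid under every dependence, and can such a test detect every alternative?} We classify the valid kernels, and none is omnibus. We then extend the obstruction to all strictly convex norms, and show that a maximum norm achieves both goals.

Section 2 defines the tests, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

Throughout, $(X_i,Y_i,Z_i)$, $i\le n$, are i.i.d. The law $P$ of $U=(X,Z)$ is called the \emph{design}, and its marginals are $\mu$ and $\nu$. We write $\E_0$ for expectation under $P_0=\mu\otimes\nu$, and $\E_\mu$, $\E_\nu$ for integration over one variable. We assume $Y=\beta^T\tZ+V$ with $\E(V|Z)=0$. Here $\tZ=(1,Z)$, with linearly redundant coordinates dropped. The least squares estimator and residuals are $\widehat\beta$ and $\hV_i$. The permutation $\pi$ is uniform and independent of the data, and $\Pr_\pi$, $\E_\pi$ refer to $\pi$ alone.

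\section{MARTINGALE DIFFERENCE DIVERGENCE AND MARGINAL PERMUTATION}

On any Euclidean space there is a Hilbert space valued map $\phi_D$ with $\ip{\phi_D(u)}{\phi_D(u')}=|u|+|u'|-|u-u'|$ (see Sejdinovic et al., 2013). In terms of it,
\[
\MDD(Y|U)=\|\E[(Y-\E Y)\phi_D(U)]\|,\qquad
\MDD_n(Y|U)=\Big\|\frac1n\sum_i(Y_i-\bar Y)\phi_D(U_i)\Big\|.
\]
If $\E(Y^2+|U|^2)<\infty$, then $\MDD(Y|U)=0$ exactly when $\E(Y|U)=\E Y$ a.s.\ (Shao and Zhang, 2014).

More generally, let $\phi$ be a Borel map from $\R^{p+r}$ to a separable real Hilbert space $\HH$, and let $N$ be a continuous norm on $\HH$. Define
\[
T_n^\pi=N\Big(\frac1{\sqrt n}\sum_i\hV_i\,\phi(X_{\pi(i)},Z_i)\Big),\qquad
\hp_n={\Pr}_\pi(T_n^\pi\ge T_n^{\id}).
\]
A Monte Carlo p-value with a growing number of permutations differs from $\hp_n$ by $o_p(1)$. The test is \emph{valid at level $\alpha$} if $\limsup_n\Pr(\hp_n\le\alpha)\le\alpha$.

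When $N$ is the Hilbert norm, the test depends only on $k(u,u')=\ip{\phi(u)}{\phi(u')}$, and we call it a \emph{kernel test}. LinMDD, fitted with an intercept, is the kernel test with $\phi=\phi_D$. We need three definitions.

The kernel $k$ is \emph{additive} if there are positive semidefinite kernels $k_1,k_2$ such that
\[
\sum_{i,j}v_iv_jk(u_i,u_j)=\sum_{i,j}v_iv_j\{k_1(x_i,x_j)+k_2(z_i,z_j)\}
\]
whenever $u_i=(x_i,z_i)$, $\sum v_i=0$ and $\sum v_iz_i=0$. That is, $k$ and $k_1+k_2$ give the same statistic on all residual vectors. An example is MDD with the distance $|x-x'|+|z-z'|$.

The map $\phi$ is \emph{omnibus} for $(\mu,\nu)$ if $\E_0(f\phi)\ne0$ for every nonzero $f\in L^2(P_0)$ with $\E_\mu f=0$. This says that the population statistic sees every alternative when $X$ and $Z$ are independent.

The norm $N$ is \emph{strictly convex} if its unit sphere contains no line segment. The Hilbert norm is strictly convex.

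\section{METHODOLOGY}

We use the following conditions. The last two both imply $H_0$.

\begin{condition}
$\E|Z|^2+\E\|\phi(U)\|^2+\E_0\|\phi\|^2<\infty$.
\end{condition}
\begin{condition}
$\E(V|U)=0$ and $\E(V^2|U)=\sigma^2$ for a constant $0<\sigma^2<\infty$.
\end{condition}
\begin{condition}
$\E(V|U)=0$, $\E V^2>0$ and $\E(V^4+|Z|^4)<\infty$.
\end{condition}

\begin{remark}
The negative results hold for every error law satisfying Condition 2, including normal errors independent of $U$. Condition 3 allows arbitrary heteroskedasticity.
\end{remark}

\subsection{WHICH STATISTICS ARE VALID}

Write $\phi=\bar\phi+\phi_0$, where $\bar\phi=\E_\mu\phi$ is a function of $z$, and let $\Sigma=\E_0(\phi_0\otimes\phi_0)$. Let $Q$ be the projection in $L^2(P)$ onto the orthogonal complement of the affine functions of $z$. Let $W$ be the centered Gaussian process on $L^2(P)$ with $\E[W(f)W(g)]=\E(fg)$. Both act coordinatewise on $\HH$-valued functions. Put
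\[
A=W(Q\bar\phi),\qquad G=W(Q\phi_0),\qquad G^*\sim\mathcal N(0,\Sigma)\ \text{ independent of }W.
\]
Permuting $X$ replaces $G$ by $G^*$ but leaves $A$ in place. The permutation distribution therefore remains random in the limit.

\begin{lemma}\label{lim}
If Conditions 1--2 hold, $N$ is strictly convex and $\Sigma\neq0$, then
\[
\hp_n\ \overset{\mathcal D}{\longrightarrow}\ p_\infty=\Pr\{N(A+G^*)\ge N(A+G)\mid W\}.
\]
In particular, all limit points of $\Pr(\hp_n\le\alpha)$ lie between $\Pr(p_\infty<\alpha)$ and $\Pr(p_\infty\le\alpha)$.
\end{lemma}

\begin{remark}
The projection $Q$ is the known estimation effect (Lee and Zhang, 2026, Proposition 3.2). It lowers the mean of the limit law of $n\MDD_n^2$ by $\sigma^2\sum_l\MDD^2(Z^\circ_l|U)>0$, where $Z^\circ$ is $Z$ after centering and whitening. Thus Lemma 1 of Jin et al.\ (2018), and the null limit in their Theorem 2, do not hold as stated. We use neither.
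\end{remark}

\begin{theorem}[Size one]\label{one}
Consider a kernel test with $\|\phi(u)-\phi(u')\|^2=2\rho(|u-u'|)$, where $\rho(1)>0$ and
\[
h(t)=\rho(\sqrt{1+t^2})-\rho(|t|)\to0\quad\text{as }t\to\infty.
\]
For all $\alpha,\epsilon\in(0,1)$ there is a design with binary $X$ and finitely supported $Z$ such that, under Condition 2, $\liminf_n\Pr(\hp_n\le\alpha)\ge1-\epsilon$.
\end{theorem}

Theorem \ref{one} covers LinMDD and the Gaussian and Laplace kernels, already for $p=r=1$. The next theorem covers every kernel, with no continuity or invariance assumption.

\begin{theorem}[Classification]\label{class}
For a kernel test under Condition 2, the following are equivalent.
\begin{enumerate}
\item[(i)] There is one $\alpha\in(0,1)$ at which the test is valid for all designs with two-valued $X$ and finitely supported $Z$.
\item[(ii)] The test is valid at every level for all designs satisfying Condition 1.
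\item[(iii)] The kernel is additive.
\end{enumerate}
\end{theorem}

Additive kernels have trivial power against a simple interaction (Model \ref{m2}). Hence no fixed kernel gives a test that is both valid and consistent against all alternatives. One might try to adapt $\phi$ to $\mu$ and $\nu$, by centering, rescaling or choosing bandwidths. One might also change the norm, or rely on weak confounding. The next theorem allows all three.

\begin{theorem}[Strictly convex norms]\label{convex}
Suppose that $\mu$ is not concentrated on two points, and that $\nu$ has no atoms and a finite second moment. Let $\phi$ be omnibus for $(\mu,\nu)$ with $\E_0\|\phi\|^2<\infty$, and let $N$ be strictly convex. For every $\epsilon\in(0,1)$ there are $\theta<1$ and a design $P$ with marginals $\mu,\nu$ and $|dP/dP_0-1|\le\epsilon$ such that, under Condition 2,
\[
\liminf_{n}\Pr(\hp_n\le\alpha)\ge\alpha^{\theta}\qquad\text{for all sufficiently small }\alpha .
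\]
\end{theorem}

\subsection{A VALID OMNIBUS TEST}

Theorem \ref{convex} directs us to a norm whose sphere has flat pieces, such as a maximum. We combine two facts. Multiplying the errors by a $\pm1$-valued function of $X$ leaves the covariance of each $\sum_i V_i g(Z_i)$ unchanged, whatever the design. Under permutation, orthogonal sign functions give asymptotically independent statistics, and independence is least favorable for their maximum.

Fix a Borel injection $\iota:\R^p\to\R$, such as the identity if $p=1$ or an interleaving of digits in general. Let $R_i$ be the rank of $\iota(X_i)$, with ties broken at random, and let $\widehat\xi_i=(R_i-\frac12)/n$. The Walsh functions on $[0,1)$ are
\[
w_j(t)=(-1)^{\sum_{l\ge0} j_lt_{l+1}}\quad\text{for binary expansions } j=\sum_{l\ge0} j_l2^l,\ \ t=\sum_{l\ge1} t_l2^{-l}.
\]
Fix weights $c_j>0$ with $\sum_{j\ge1}c_j<\infty$. For $v\in\R^n$, put $y^{(j)}_i=v_iw_j(\widehat\xi_{\pi(i)})$ and
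\[
M_n(v,\pi)=\max_{1\le j\le\sqrt n}\ c_j\,n\big\{(\bar y^{(j)})^2+\MDD_n^2(y^{(j)}|Z)\big\}.
\]
The \emph{MaxMDD} statistic is
\[
M_n^\pi=\min_{\gamma\in\mathcal C_n}M_n(Y-\gamma^T\tZ,\pi),\qquad
\mathcal C_n=\Big\{\gamma:\sum_i\{(\gamma-\widehat\beta)^T\tZ_i\}^2\le\frac{\log n}{n}\sum_i\hV_i^2\Big\},
\]
and its p-value is $\hp_n=\Pr_\pi(M_n^\pi\ge M_n^{\id})$. The minimization is a convex problem in at most $r+1$ variables.

\begin{theorem}[Validity and consistency]\label{max}
MaxMDD has the following properties for every dependence between $X$ and $Z$.
\begin{enumerate}
\item[(i)] If $X$ is independent of $(Y,Z)$, then $\Pr(\hp_n\le\alpha)\le\alpha$ for all $n$ and $\alpha$, even if $\E(Y|Z)$ is not linear.
\item[(ii)] Under Condition 3, it is valid at every level.
\item[(iii)] Under Conditions 2--3, it remains valid if $M_n^\pi$ is replaced by $M_n(\hV,\pi)$.
\item[(iv)] Let $Y=\beta^T\tZ+a_nf(U)+V$, where $V$ satisfies Condition 3, $\E(f|Z)=0$ and $0<\E f^4<\infty$. If $0<a_n\le1$ and $na_n^2/\log n\to\infty$, then $\hp_n\to0$ in probability.
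\end{enumerate}
\end{theorem}

Taking $a_n=1$ gives consistency against every fixed alternative with linear $\E(Y|Z)$ and these moments. Nothing about the law of $X$ given $Z$ is estimated.

The ingredients have precedents. Zhang (2019) used Walsh functions of ranks to test independence, and Berger and Boos (1994) optimized over a confidence set for a nuisance parameter. That independence is least favorable for a maximum is due to \v{S}id\'ak (1967) for scalars. In general it follows from the inequality of Royen (2014), which Jin, Ke and Wang (2026) apply to high-dimensional tests.

\section{ANALYTIC EXAMPLES}

The following examples are limit calculations, not simulations.

\begin{model}[Exposure confined to one stratum]\label{m1}
Let $Z=L^2$ with probability $\delta$, and otherwise let $Z$ be uniform on $\{L,2L,\dots,JL\}$. Let $X$ be Bernoulli$(1/2)$ when $Z=L^2$, and zero otherwise. Appendix B shows that, as $n$, $L$ and $J$ tend to infinity in this order, the null rejection probability of LinMDD tends to
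\begin{equation}\label{size}
\Pr\{\chi_1^2\ge\delta(2-\delta)\chi^2_{1,\alpha}\},
\end{equation}
where $\chi^2_{1,\alpha}$ is the upper $\alpha$-quantile. At $\alpha=0.05$ this is $0.39$ for $\delta=0.1$, and $0.78$ for $\delta=0.01$.
\end{model}

\begin{model}[Pure interaction]\label{m2}
Let $X,Z$ be independent fair signs and $Y=XZ+\varepsilon$, with independent standard normal $\varepsilon$. Then $\E(Y|Z)=0$ and $H_0$ fails. An additive kernel gives either $\hp_n=1$ or the test based on the absolute value of $n^{-1/2}\sum_i\hV_iX_{\pi(i)}$. Since $\E(XY)=0$ and $\E(X\tZ)=0$, the sampling and permutation laws of this sum both tend to $\mathcal N(0,2)$. The limiting power is at most $\alpha$.
\end{model}

For the last two models and Appendix E, define
\begin{equation}\label{theta}
\kappa(z)=(1,\ \phi_D(z)-\E\phi_D(Z)),\qquad \Theta(t,z)=\big(\sqrt{c_j}\,w_j(t)\kappa(z)\big)_{j\ge1}.
\end{equation}
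The map $\Theta$ takes values in a Hilbert space of square-summable sequences $y=(y_j)$.

\begin{model}[Sum versus maximum]
Let $\mu=\nu=\mathcal N(0,1)$, as in the simulations of Jin et al.\ (2018), and let $\phi(x,z)=\Theta(\Phi(x),z)$, with $\Phi$ the normal distribution function. This map is omnibus, by the argument for Theorem \ref{max}(iv). Take independent normal errors and $N(y)=(\sum_j\|y_j\|^q)^{1/q}$. For every $2\le q<\infty$, Theorem \ref{convex} gives a design at which the p-value is invalid. For $q=\infty$ it is valid at all designs with these marginals, by the proof of Theorem \ref{max}(iii).
\end{model}

\begin{model}[Fair coin]
Let $X$ be a fair sign and $\phi(x,z)=x\kappa(z)$, which is omnibus. For every design, $A=0$ and $W(\phi)$ has the law of $G^*$. By Anderson's inequality, stated in the Appendix, the kernel test is valid. So the assumption on $\mu$ in Theorem \ref{convex} cannot be dropped.
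\end{model}

\section{CONCLUSION}

We have studied when the calibration of LinMDD withstands confounding, with two conclusions.

(1) A fixed kernel is valid for all designs exactly when it is additive, and the Euclidean distance has worst-case size one. For continuous covariates, no strictly convex norm gives a valid omnibus p-value, even with known marginals.

(2) Marginal permutation itself can be kept. A maximum of MDDs over sign functions of $X$ is consistent and valid under the heteroskedastic null.

Our limits are pointwise in the data distribution, and MaxMDD may be conservative. The negative results do not cover statistics that re-estimate the joint law of $(X,Z)$ after each permutation, as studentized ones do. The finite-sample power of MaxMDD, and its extension to nonlinear $\E(Y|Z)$, remain to be studied.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
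\setcounter{subsection}{0}

We use the following published results.
\begin{itemize}
\item (Hoeffding, 1951) Let $(a_{il})$ be an $n\times n$ array in a Hilbert space, with grand mean $\bar a$ and doubly centered version $(d_{il})$. Then $\sum_ia_{i\pi(i)}=n\bar a+\sum_id_{i\pi(i)}$. The last sum is centered, and
\begin{equation}\label{var}
\E_\pi\Big\|\sum_id_{i\pi(i)}\Big\|^2=\frac1{n-1}\sum_{i,l}\|d_{il}\|^2\le\frac1{n-1}\sum_{i,l}\|a_{il}\|^2.
\end{equation}
\item (Motoo, 1957) Suppose real doubly centered arrays satisfy $n^{-2}\sum d_{il}^2\to s^2$ and $n^{-2}\sum d_{il}^2\mathbf 1\{|d_{il}|>\epsilon\sqrt n\}\to0$ for all $\epsilon>0$. Then $n^{-1/2}\sum_id_{i\pi(i)}\to\mathcal N(0,s^2)$ in law.
\item (Anderson, 1955) If $G_1,G_2$ are independent centered Gaussian elements, then $N(G_1)$ is stochastically at most $N(G_1+G_2)$.
\item (Royen, 2014) A centered Gaussian measure $\Gamma$ on $\R^d$ satisfies $\Gamma(K_1\cap K_2)\ge\Gamma(K_1)\Gamma(K_2)$ for closed symmetric convex sets $K_1,K_2$.
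\item (Borell, 1975) The supremum of a bounded separable centered Gaussian process with maximal variance $\lambda$ exceeds its mean by $s\ge0$ with probability at most $e^{-s^2/(2\lambda)}$.
\item (Lyapunov, 1940) The range of a finite atomless $\R^d$-valued measure is convex.
\end{itemize}

\subsection{Proof of Lemma \ref{lim}}

\begin{lemma}\label{clt}
Let $\E(V|U)=0$, and let $X'\sim\mu$ be independent of $(V,Z)$. Let $\Psi$ be Hilbert space valued, with $\E_\mu\Psi=0$ and $\E[V^2\|\Psi(X,Z)\|^2+V^2\|\Psi(X',Z)\|^2]<\infty$. Then the law of $n^{-1/2}\sum_iV_i\Psi(X_{\pi(i)},Z_i)$ given the data converges weakly, in probability, to $\mathcal N(0,C)$, where $C=\E[V^2\Psi(X',Z)\otimes\Psi(X',Z)]$.
\end{lemma}

\begin{proof}
Put $a_{il}=V_i\Psi(X_l,Z_i)$. The off-diagonal entries of a row are orthogonal in mean square, because $\E_\mu\Psi=0$. Entries of different rows are orthogonal, because $\E(V|U)=0$. Hence row and column means have mean square $O(n^{-1})$, and $\E\|\bar a\|^2=O(n^{-2})$. It suffices to work along a subsequence on which, almost surely, $\sqrt n\,\bar a\to0$ and $n^{-2}\sum\|d_{il}-a_{il}\|^2\to0$.

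By the strong law for V-statistics, $n^{-2}\sum a_{il}\otimes a_{il}\to C$ entrywise and in trace, and
\[
\lim_{K\to\infty}\limsup_n n^{-2}\sum\|a_{il}\|^2\mathbf 1\{\|a_{il}\|>K\}=0.
\]
These properties pass to $(d_{il})$. Motoo's theorem gives convergence of the finite-dimensional laws. Tightness follows by applying (\ref{var}) to the coordinates beyond the first $m$, whose total limiting variance tends to zero as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lim}]
By scale invariance take $\sigma=1$. For square-integrable $f$, the normal equations give
\[
\frac1{\sqrt n}\sum_i\hV_if(U_i)=\frac1{\sqrt n}\sum_iV_i\,Qf(U_i)-\sqrt n(\widehat\beta-\beta)^T\frac1n\sum_i\tZ_i\,Qf(U_i).
\]
The last term is $o_p(1)$. Let $A_n$ and $G_n$ denote the left side for $f=\bar\phi$ and $f=\phi_0$. The Hilbert space central limit theorem gives $(A_n,G_n)\to(A,G)$ in law.

We have $T_n^\pi=N(A_n+G_n^\pi)$, where $G_n^\pi=n^{-1/2}\sum_i\hV_i\phi_0(X_{\pi(i)},Z_i)$. Replacing $\hV_i$ by $V_i$ changes $G_n^\pi$ by a term with permutation mean
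\[
\sqrt n(\widehat\beta-\beta)^Tn^{-2}\sum_{i,l}\tZ_i\phi_0(X_l,Z_i)=o_p(1).
\]
By (\ref{var}), its permutation variance is $O_p(1)\max_i(\hV_i-V_i)^2$. This is $o_p(1)$, since $\max_i|Z_i|=o_p(\sqrt n)$. By Lemma \ref{clt}, the conditional law $\Lambda_n$ of $G_n^\pi$ tends to $\Lambda=\mathcal N(0,\Sigma)$ in probability.

A line meets a sphere of $N$ in at most two points. Conditioning on all but one nondegenerate eigencoordinate of $G^*$ therefore shows that $N(a+G^*)$ has no atoms, for every $a$. Hence the map $(a,g,\Lambda')\mapsto\Lambda'\{y:N(a+y)\ge N(a+g)\}$ is continuous at every $(a,g,\Lambda)$. Apply it to $(A_n,G_n,\Lambda_n)$.
\end{proof}

We record the binary case. Suppose $X\in\{0,1\}$, and write $\phi(x,z)=a(z)+xb(z)$, $e(z)=\Pr(X=1|Z=z)$ and $m=\E X$. Then
\begin{equation}\label{bin}
A+G=W(Q(a+eb))+W((x-e)b),\qquad A+G^*=W(Q(a+mb))+G^*.
\end{equation}
The last terms have covariances $\E_\nu[e(1-e)\,b\otimes b]$ and $m(1-m)\E_\nu(b\otimes b)$. They are independent of each other and of the restriction of $W$ to functions of $z$.

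\subsection{Proof of Theorem \ref{one}}

\begin{proof}
Use Model \ref{m1} in the first coordinates of $X$ and $Z$, and set the other coordinates to zero. Write $z_0=L^2$ and $z_j=jL$ for $1\le j\le J$, with masses $\nu_j$. Put $m=\delta/2$ and $\tau^2=m(1-m)$. Define
\[
F_{xj}=W(Q\mathbf 1_{(x,z_j)}),\quad F_j=F_{0j}+F_{1j},\quad
F^*_{1j}=mF_j+\tau\sqrt{\nu_j}\,\eta_j,\quad F^*_{0j}=F_j-F^*_{1j},
\]
where the $\eta_j$ are independent standard normals, independent of $W$. Then $A+G=\sum F_{xj}\phi(x,z_j)$, and by (\ref{bin}) we may take $A+G^*=\sum F^*_{xj}\phi(x,z_j)$. Since $\sum_jF_j=0$,
\[
\|A+G\|^2=-\sum_{j,l}F_jF_l\,\rho(|z_j-z_l|)-2\sum_{j,l}h(z_j-z_l)F_{0j}F_{1l}.
\]
The same formula holds for $\|A+G^*\|^2$, with stars in the second sum only. The first sum cancels in the comparison.

Let $L\to\infty$, identifying all the designs with one finite probability space. Then $h(z_j-z_l)\to\rho(1)\mathbf 1\{j=l\}$. Also $Z/L^2\to\mathbf 1\{Z=z_0\}$, so $Q$ tends to centering within the two groups $\{Z=z_0\}$ and $\{Z\ne z_0\}$. In the limit,
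\[
F_0=0,\qquad F_{10}=\tfrac12\sqrt\delta\,\eta,\qquad F_{1j}=0,\quad F_j=\sqrt{(1-\delta)/J}\,(\zeta_j-\bar\zeta)\quad(j\ge1),
\]
where $\eta,\zeta_1,\dots,\zeta_J$ are independent standard normals determined by $W$. Therefore $(\|A+G^*\|^2-\|A+G\|^2)/(2\rho(1))$ tends to
\[
\delta\tau^2\eta_0^2-\frac\delta4\eta^2-\frac{1-\delta}J\sum_{j=1}^J\{m(\zeta_j-\bar\zeta)+\tau\eta_j\}\{(1-m)(\zeta_j-\bar\zeta)-\tau\eta_j\}.
\]
As $J\to\infty$, the average over $j$ tends to $m(1-m)-\tau^2=0$. The remaining expression has no atom at zero, and $4\tau^2=\delta(2-\delta)$. Thus, in the iterated limit, $p_\infty$ tends in $L^1$ to $\Pr\{\delta(2-\delta)\eta_0^2\ge\eta^2\mid\eta\}$. This variable has a continuous law, so Lemma \ref{lim} gives (\ref{size}). Finally, (\ref{size}) tends to one as $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{class}}

\begin{proof}
Clearly (ii) implies (i).

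Assume (iii). The $k_2$ part of $(T_n^\pi)^2$ does not depend on $\pi$. Since $\sum\hV_i=0$, the $k_1$ part depends only on the distances induced by $k_1$. Applying the definition of additivity to $(x,z_0)$ and $(x',z_0)$ with weights $\pm1$ shows that these are the distances of $\psi(x)=\phi(x,z_0)$. By Fubini's theorem we may choose $z_0$ with $\E\|\psi(X)\|^2<\infty$. So $\hp_n$ is the p-value of the kernel test with map $\psi_0=\psi-\E\psi(X)$.

If $\psi_0=0$ a.s., then $\hp_n=1$. Otherwise Lemma \ref{lim} applies, with $A=0$ and $G=W(Q\psi_0)$. Moreover $G^*$ has the law of $W(\psi_0)=G+W((I-Q)\psi_0)$, a sum of independent terms. Anderson's inequality gives $\Pr(p_\infty\le\alpha)\le\alpha$, which proves (ii).

Now assume (i). By Lemma \ref{lim}, $\Pr(p_\infty<\alpha)\le\alpha$ for every design in (i) with $\Sigma\ne0$. Fix $x_0\ne x_1$, code them as $0$ and $1$, and put $a(z)=\phi(x_0,z)$ and $b(z)=\phi(x_1,z)-a(z)$.

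\emph{Step 1: $b(z_1)=\pm b(z_0)$ for all $z_0\neq z_1$.}
Write $b_j=b(z_j)$, and assume that they are not both zero. For independent standard normals $\eta_0,\eta_1$, put
\[
D_t=\|\sqrt{1-t}\,\eta_0b_0+\sqrt t\,\eta_1b_1\|^2.
\]
For $t\in(0,1)$, its distribution function is continuous and strictly increasing on $[0,\infty)$. Let $q(t)>0$ be its upper $\alpha$-quantile.

Given $t,t'\in(0,1)$ and small $m$, let $\nu$ have masses $1-t'$ and $t'$ at $z_0$ and $z_1$. Let $e(z_0)=m(1-t)/(1-t')$ and $e(z_1)=mt/t'$. Every function of $z$ is affine on two points, so the $Q$ terms in (\ref{bin}) vanish. As $m\to0$, $\|A+G\|^2/m\to D_t$ and $\|A+G^*\|^2/m\to D_{t'}$ in law. Validity gives $q(t)\le q(t')$.

Hence $q(t)$ is a constant $q$. By continuity, $\Pr(D_t>q)=\alpha$ for all $t\in[0,1]$. The endpoints give $\|b_0\|=\|b_1\|$, and we rescale $\phi$ to make both equal to one. Then $D_t$ has the law of $(1-\vartheta)\eta_0^2+\vartheta\eta_1^2$, where $\vartheta\le1/2$ solves
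\[
\vartheta(1-\vartheta)=t(1-t)(1-\ip{b_0}{b_1}^2).
\]
If $b_1\ne\pm b_0$, then $u=\vartheta/(1-\vartheta)$ takes all small positive values. With $H$ the $\chi_1^2$ distribution function,
\[
\Pr(D_t\le q)=\E H(q+u(q-\eta_1^2))=H(q)+uH'(q)(q-1)+\tfrac12u^2H''(q)\E(q-\eta_1^2)^2+o(u^2).
\]
Here Taylor's formula is applied outside the event $\eta_1^2>u^{-1/2}$, which has probability smaller than every power of $u$. Since $H''(q)<0$, the expression is not constant in $u$. This contradiction proves Step 1.

\emph{Step 2: $b$ is constant, and $\ip{a(z)}{b}$ is affine in $z$.}
This is trivial if $b\equiv0$. Otherwise, after rescaling, $b(z)=s(z)b_*$ with $s(z)=\pm1$ and $\|b_*\|=1$. Put $a_*=\ip{a}{b_*}$.

Take any finite set in $\R^r$, and a law $\nu$ with that support and $\E_\nu s\neq0$. Fix $m\in(0,1)$, let $\psi=Q(a_*+ms)$, and suppose that $\psi\ne0$. For $g$ with $\E_\nu g=0$, consider $e=m+tg$ with $t$ near zero. The two vectors in (\ref{bin}) have the same component orthogonal to $b_*$. Their components along $b_*$ are
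\[
L+tL'+\tau_t\eta\qquad\text{and}\qquad L+\tau_0\eta^*,
\]
where $L=W(\psi)$, $L'=W(Q(gs))$ and $\tau_t^2=m(1-m)-t^2\E_\nu g^2$. The standard normals $\eta,\eta^*$ are independent of each other and of $(L,L')$, whose law does not depend on $t$.

Define $c(l)>0$ by $\Pr(|l+\tau_0\eta^*|>c(l))=\alpha$. Then
\[
\Pr(p_\infty<\alpha)=\E\Big[\Phi\Big(\frac{L+tL'-c(L)}{\tau_t}\Big)+\Phi\Big(\frac{-L-tL'-c(L)}{\tau_t}\Big)\Big].
\]
This equals $\alpha$ at $t=0$ and is at most $\alpha$ nearby, so its derivative at zero vanishes. We may differentiate under the expectation, because the derivative of the integrand is bounded by a multiple of $1+|L'|$. Since $\E(L'|L)=L\,\E_\nu(gs\psi)/\E_\nu\psi^2$, we obtain
\[
\E_\nu(gs\psi)\ \E\Big[L\Big\{\Phi'\Big(\frac{L-c(L)}{\tau_0}\Big)-\Phi'\Big(\frac{L+c(L)}{\tau_0}\Big)\Big\}\Big]=0 .
\]
The second integrand is positive whenever $L\ne0$. Thus $\E_\nu(gs\psi)=0$ for all centered $g$, and $\psi$ is a constant multiple of $s$. But $\E_\nu\psi=0$ and $\E_\nu s\ne0$, so $\psi=0$, a contradiction.

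Therefore $a_*+ms$ is affine on every finite set, and hence on $\R^r$, for every $m\in(0,1)$. So $a_*$ and $s$ are both affine. As $s=\pm1$, it is constant.

\emph{Step 3.} Keep $x_0$ fixed and vary $x_1$. Step 2 gives $\phi(x,z)=a(z)+B(x)$, with $\ip{a(z)}{B(x)}$ affine in $z$ for each $x$. If $\sum v_i=0$ and $\sum v_iz_i=0$, the cross term $\sum_{i,j}v_iv_j\ip{a(z_i)}{B(x_j)}$ vanishes. Hence $k$ is additive.
\end{proof}

\subsection{Proof of Theorem \ref{convex}}

\begin{proof}
Let $K=\{v\in\HH:\ip vy\le N(y)\text{ for all }y\}$. This set is symmetric, convex and weakly compact, and $N(y)=\max_{v\in K}\ip vy$. For a positive compact operator $C$, put $\lambda(C)=\max_{v\in K}\ip v{Cv}$. If $v$ attains the maximum, the Cauchy--Schwarz inequality gives $\ip{v'}{Cv}\le\lambda(C)$ for all $v'\in K$. Hence
\begin{equation}\label{dual}
N(Cv)=\lambda(C).
\end{equation}
Since $\phi$ is omnibus, $\Sigma\ne0$. As $K$ separates points, $\lambda=\lambda(\Sigma)>0$. Fix a maximizer $v$, and let $\psi=\ip v{\phi_0}$. Then $\psi\ne0$ and $\E_\mu\psi=0$.

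\emph{Step 1: there is a bounded function $g(x,z)$ with}
\begin{equation}\label{g}
\E_\mu g=0,\qquad\E_\nu g=0,\qquad\E_\mu(g\psi)=0,\qquad g\psi\ne0\ \text{ in }L^2(P_0).
\end{equation}
Choose a Borel set $B$ such that $\int_B\psi(x,\cdot)\,d\mu\neq0$ in $L^2(\nu)$. Then $0<\mu(B)<1$. Since $\mu$ is not concentrated on two points, either $B$ or its complement splits into two sets of positive measure. This gives a partition $B_1,B_2,B_3$. Let $y_l(z)$ be the $\mu$-average of $\psi(\cdot,z)$ over $B_l$. Then $\sum_l\mu(B_l)y_l=0$, and $y=(y_1,y_2,y_3)$ is nonzero on a set of positive $\nu$-measure.

With indices modulo 3, define
\[
g_0(x,z)=\frac{y_{l+1}(z)-y_{l+2}(z)}{\mu(B_l)(1+|y(z)|)},\qquad x\in B_l.
\]
It is bounded, and $\E_\mu g_0=\E_\mu(g_0\psi)=0$. If $g_0\psi$ vanishes $\mu$-a.e.\ at some $z$ with $y(z)\ne0$, then $y_1y_2=y_2y_3=y_3y_1$. The coordinates of $y(z)$ take both signs, so all three products are negative. This is impossible, since their product is a square. Thus $g_0\psi\ne0$.

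As $\nu$ has no atoms, Lyapunov's theorem gives a set that carries half of the $\nu$-integral of each of the three functions of $z$ defining $g_0$. Let $s(z)=1$ on this set and $s(z)=-1$ elsewhere. Then $g=sg_0$ satisfies (\ref{g}).

\emph{Step 2: a design that increases $\lambda$.}
Fix $t>0$ with $t\sup|g|\le\epsilon$. The designs $dP_\pm=(1\pm tg)dP_0$ have marginals $\mu,\nu$. Under $P_\pm$, the expected conditional covariance of $\phi_0$ given $Z$ is
\[
\Sigma_\pm=\Sigma\pm t\Delta-t^2\Gamma,\qquad
\Delta=\E_0(g\,\phi_0\otimes\phi_0),\quad\Gamma=\E_\nu[\E_\mu(g\phi_0)\otimes\E_\mu(g\phi_0)].
\]
By (\ref{g}), $\Gamma v=0$ and $\Delta v=\E_0(g\psi\phi_0)=\E_0(g\psi\phi)$. The last vector is nonzero because $\phi$ is omnibus.

Suppose that $\lambda(\Sigma_\pm)\le\lambda$ for both signs. Since $\ip v{\Sigma_\pm v}=\lambda\pm t\ip v{\Delta v}$, we get $\ip v{\Delta v}=0$, and $v$ is a maximizer for both operators. By (\ref{dual}),
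\[
N(\Sigma v+t\Delta v)=N(\Sigma v-t\Delta v)=N(\Sigma v)=\lambda,
\]
contradicting strict convexity. After changing the sign of $g$ if necessary, we have $\lambda'=\lambda(\Sigma_+)>\lambda$. Take $P=P_+$, which satisfies Condition 1.

\emph{Step 3: the size.}
Let $v'$ attain $\lambda'$. Put $f=\ip{v'}{\phi_0-\E(\phi_0|Z)}/\sqrt{\lambda'}$ and $\eta=W(f)$. Then $\E f^2=1$ and $\E(f|Z)=0$. Consequently $G=\eta y_*+G'$, where $y_*=\Sigma_+v'/\sqrt{\lambda'}$ and the standard normal $\eta$ is independent of $(A,G')$. By (\ref{dual}), $N(y_*)=\sqrt{\lambda'}$.

Choose $C_0$ such that $N(A)+N(G')\le C_0$ with probability at least $1/2$. On this event,
\[
p_\infty\le\Pr\{N(G^*)\ge|\eta|\sqrt{\lambda'}-2C_0\mid\eta\}.
\]
By Borell's inequality, the right side is below $\alpha$ when $|\eta|\sqrt{\lambda'}>C_1+\sqrt{2\lambda\log(1/\alpha)}$, where $C_1=2C_0+\E N(G^*)$. Therefore, as $\alpha\to0$,
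\[
\Pr(p_\infty<\alpha)\ge\frac12\Pr\Big\{|\eta|\sqrt{\lambda'}>C_1+\sqrt{2\lambda\log(1/\alpha)}\Big\}=\alpha^{\lambda/\lambda'+o(1)}.
\]
By Lemma \ref{lim}, any $\theta\in(\lambda/\lambda',1)$ works.
\end{proof}

\subsection{Proof of Theorem \ref{max}}

\begin{proof}
For (i), the ranks form a uniform permutation independent of the sample of $(Y,Z)$. Hence $\hp_n$ is an ordinary permutation p-value.

For the other parts, let $F$ be the distribution function of $\iota(X)$, and break ties with independent uniform variables $\omega_i$. Then $\xi_i=(1-\omega_i)F(\iota(X_i)-)+\omega_iF(\iota(X_i))$ is uniform, has rank $R_i$, and determines $X_i$ almost surely. Also $\E(V|\xi,Z)=0$. With the notation (\ref{theta}), define $S(v,\pi)=(S_j(v,\pi))_{j\ge1}$ by
\[
S_j(v,\pi)=\mathbf 1\{j\le\sqrt n\}\sqrt{c_j/n}\sum_iv_iw_j(\widehat\xi_{\pi(i)})\kappa(Z_i),
\]
and write $\|y\|_\infty=\sup_j\|y_j\|\le\|y\|$. Replacing $\E\phi_D(Z)$ in $\kappa$ by the sample mean amounts to applying an operator that tends to the identity in norm. Hence, uniformly in $v$ and $\pi$,
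\begin{equation}\label{M}
M_n(v,\pi)=(1+o_p(1))\|S(v,\pi)\|_\infty^2.
\end{equation}

\emph{A moment bound.} For $2^{l-1}\le j<2^l$, the function $w_j$ is $+1$ on half of the $2^l$ dyadic intervals of length $2^{-l}$, and $-1$ on the others. The number of points $\widehat\xi_i$ in each interval is within one of $n2^{-l}$. So $|\sum_iw_j(\widehat\xi_i)|\le2j$. Using this for the permutation mean, and (\ref{var}) for the variance, gives
\begin{equation}\label{mom}
\E_\pi\|S(v,\pi)\|^2\le6\Big(\sum_jc_j\Big)\frac1n\sum_iv_i^2\|\kappa(Z_i)\|^2 .
\end{equation}

\emph{Removing the ranks.} Put $e_i=\sum_jc_j[\mathbf 1\{j\le\sqrt n\}w_j(\widehat\xi_i)-w_j(\xi_i)]^2$. These numbers are uniformly bounded. Their average $\bar e$ tends to zero almost surely, by the Glivenko--Cantelli theorem and dominated convergence in $j$. We claim that, both for uniform $\pi$ and for $\pi=\id$,
\begin{equation}\label{rank}
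S(V,\pi)=n^{-1/2}\sum_iV_i\Theta(\xi_{\pi(i)},Z_i)+o_p(1).
\end{equation}
For uniform $\pi$, (\ref{var}) bounds the conditional mean square of the error by
\[
\bar e\,\Big\{\frac2n\sum_iV_i^2\|\kappa(Z_i)\|^2+\Big\|\frac1{\sqrt n}\sum_iV_i\kappa(Z_i)\Big\|^2\Big\}=o_p(1).
\]
For $\pi=\id$, the mean square given all $(\xi_i,Z_i)$ is $n^{-1}\sum_ie_i\E(V_i^2|U_i)\|\kappa(Z_i)\|^2$. This tends to zero, by truncating the integrable factor multiplying $e_i$. Similarly, the Cauchy--Schwarz inequality and the law of large numbers give
\begin{equation}\label{lln}
n^{-1/2}S(g(U),\id)\to\E[g(U)\Theta(\xi,Z)]\quad\text{whenever }\E g(U)^4<\infty.
\end{equation}

\emph{Part (ii).} Since $\widehat\beta-\beta=O_p(n^{-1/2})$ and $n^{-1}\sum\hV_i^2\to\E V^2>0$,
\begin{equation}\label{C}
\Pr(\beta\in\mathcal C_n)\to1,\qquad\sup_{\gamma\in\mathcal C_n}|\gamma-\beta|=O_p(\sqrt{\log n/n}).
\end{equation}
Apply (\ref{mom}) to each coordinate of $\tZ$. For uniform $\pi$, it follows that
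\[
\sup_{\gamma\in\mathcal C_n}\|S(Y-\gamma^T\tZ,\pi)-S(V,\pi)\|=o_p(1).
\]
By (\ref{M}), (\ref{rank}) and Lemma \ref{clt}, the permutation laws of $M_n^\pi$ and $M_n(\hV,\pi)$ both converge in probability to the law of $M^*=\sup_jc_j\|G_j^*\|^2$. The Walsh functions are orthonormal, so the $G_j^*$ are independent $\mathcal N(0,\Omega)$ elements, with $\Omega=\E[V^2\kappa(Z)\otimes\kappa(Z)]\ne0$. The supremum is attained almost surely, because the terms are summable. Thus $M^*$ has a continuous survival function $\bar H$, and
\[
\hp_n=\bar H(M_n^{\id})+o_p(1).
\]

By (\ref{C}), $M_n^{\id}\le M_n(V,\id)$ with probability tending to one. By (\ref{M}), (\ref{rank}) and the central limit theorem, $M_n(V,\id)$ tends in law to $M=\sup_jc_j\|G_j\|^2$, where the $G_j$ are jointly Gaussian and centered. They may be dependent. However, $w_j^2=1$, so each has covariance $\Omega$. Apply Royen's inequality to finitely many coordinates of finitely many $G_j$, and take monotone limits. This gives
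\[
\Pr(M\le t)\ge\prod_j\Pr(c_j\|G_j\|^2\le t)=\Pr(M^*\le t).
\]
Therefore $\limsup_n\Pr(\hp_n\le\alpha)\le\Pr\{\bar H(M)\le\alpha\}\le\alpha$.

\emph{Part (iii).} Define $W$ and $Q$ for the law of $(\xi,Z)$. By (\ref{rank}), (\ref{lln}) and the usual linear expansion of $\widehat\beta$, $S(\hV,\id)$ tends in law to $\sigma W(Q\Theta)$. By Anderson's inequality, $\|\sigma W(Q\Theta)\|_\infty^2$ is stochastically at most $\|\sigma W(\Theta)\|_\infty^2$, which has the law of $M$. We conclude as in (ii).

\emph{Part (iv).} We first show that $m_j=\E[fw_j(\xi)\kappa(Z)]\ne0$ for some $j\ge1$. Otherwise $fw_j(\xi)$ has mean zero and zero MDD given $Z$, so $\E[fw_j(\xi)|Z]=0$ for all $j\ge1$. The same holds for $j=0$ by assumption. Indicators of dyadic intervals are finite combinations of Walsh functions, so $\E(f|\xi,Z)=0$. Since $f$ is a function of $(\xi,Z)$, we get $f=0$, a contradiction.

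Because $\E(f\tZ)=0$, we still have $\widehat\beta-\beta=O_p(n^{-1/2})$ and the second bound in (\ref{C}). By (\ref{rank}) and (\ref{lln}), uniformly over $\gamma\in\mathcal C_n$,
\[
\|S_j(Y-\gamma^T\tZ,\id)\|\ge a_n\sqrt{nc_j}\,\{\|m_j\|+o_p(1)\}-O_p(\sqrt{\log n}).
\]
Thus $M_n^{\id}\to\infty$ in probability. For uniform $\pi$, (\ref{M}) and (\ref{mom}) give $M_n^\pi\le M_n(\hV,\pi)=O_p(1)$. Hence $\E\hp_n=\Pr(M_n^\pi\ge M_n^{\id})\to0$.
\end{proof}

\section*{\normalsize References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item J. Ai and Z. Niu. Conditional independence testing through marginal permutation. arXiv:2611.03255, 2026.
\item T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 1955.
\item R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.}, 89, 1994.
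\item T. B. Berrett, Y. Wang, R. F. Barber, and R. J. Samworth. The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B}, 82, 2020.
\item C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30, 1975.
\item C. J. DiCiccio and J. P. Romano. Robust permutation tests for correlation and regression coefficients. \emph{J. Amer. Statist. Assoc.}, 112, 2017.
\item N. R. Draper and D. M. Stoneman. Testing for the inclusion of variables in linear regression by a randomisation technique. \emph{Technometrics}, 8, 1966.
\item C. B. Fogarty. Prepivoted permutation tests. arXiv:2102.04423, 2021.
\item W. Hoeffding. A combinatorial central limit theorem. \emph{Ann. Math. Statist.}, 22, 1951.
\item J. Jin, Z. T. Ke, and J. Wang. Applications of Royen's Gaussian correlation inequality in high-dimensional testing. arXiv:2610.15188, 2026.
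\item Z. Jin, X. Yan, and D. S. Matteson. Testing for conditional mean independence with covariates through martingale difference divergence. arXiv:1805.06640, 2018.
\item C. E. Lee and X. Zhang. Testing conditional mean independence. arXiv:2611.16227, 2026.
\item A. A. Lyapunov. Sur les fonctions-vecteurs compl\`etement additives. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 4, 1940.
\item M. Moln\'ar and Z. Madari. The size of permutation-calibrated specification tests under heteroscedasticity, and a sign-flip remedy. arXiv:2612.29139, 2026.
\item M. Motoo. On the Hoeffding's combinatorial central limit theorem. \emph{Ann. Inst. Statist. Math.}, 8, 1957.
\item T. Park, X. Shao, and S. Yao. Partial martingale difference correlation. \emph{Electron. J. Stat.}, 9, 2015.
\item T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.}, 48, 2014.
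\item D. Sejdinovic, B. Sriperumbudur, A. Gretton, and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.}, 41, 2013.
\item X. Shao and J. Zhang. Martingale difference correlation and its use in high-dimensional variable screening. \emph{J. Amer. Statist. Assoc.}, 109, 2014.
\item Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\item L. Su and X. Zheng. A martingale-difference-divergence-based test for specification. \emph{Econom. Lett.}, 156, 2017.
\item K. Zhang. BET on independence. \emph{J. Amer. Statist. Assoc.}, 114, 2019.
\end{list}

\end{document}
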